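# A Quadratic Threshold for Membership Queries in Efficient Automata Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An automaton with $n$ states can be learned in polynomial time from about $n^2$ membership queries and $n$ equivalence queries. Without a time limit, $O(n\log n)$ equivalence queries alone suffice. We ask whether an efficient learner can use substantially fewer membership queries if it may propose arbitrary hypotheses. We show that a deterministic polynomial-time learner with $O(n^{2-\varepsilon})$ membership queries would also learn all polynomial-size branching programs. Hence, under the factoring or decisional Diffie–Hellman assumption, every deterministic polynomial-time learner needs $n^{2-o(1)}$ membership queries. This holds for every efficiently evaluable hypothesis class and any polynomial number of equivalence queries. Subexponential assumptions give $n^2/\mathrm{polylog}(n)$. Assuming only one-way functions, a subquadratic learner yields a PAC learner that asks no membership queries at all.

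## 1 Introduction

Automata learning is used to infer models of protocols and legacy software (Vaandrager, 2017) and to extract state machines from recurrent networks (Weiss et al., 2018). In the model of Angluin (1987), the learner tests individual words through *membership queries*. It proposes hypotheses through *equivalence queries*, which a teacher answers with counterexamples. Each membership query is an experiment on the system under study, so their number is a central cost.

Over a fixed alphabet, Rivest and Schapire (1993) learn a deterministic finite automaton (DFA) with $n$ states from $O(n^2+n\log m)$ membership queries, where $m$ bounds the length of the counterexamples. Later algorithms retain the quadratic term. The published lower bounds for general learners are only of order $n\log n$ (Balcázar et al., 1997; Kruger et al., 2023).

Counting arguments cannot close this gap. A learner that proposes the majority vote of all consistent automata needs $O(n\log n)$ equivalence queries and no membership queries. This leaves the possibility that some efficient substitute for the vote avoids most of the quadratic cost.

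In this paper, we rule this out for deterministic learners under standard cryptographic assumptions. The proof rests on one observation. A small DFA can evaluate a branching program on repeated copies of an input, but it cannot check that the copies agree. A teacher, however, needs this check to be correct only on the words that the learner asks about. For $q$ such words, about $\sqrt q$ states suffice.

Our main contributions are:

1. We give an unconditional reduction from learning branching programs to learning DFAs with subquadratically many membership queries.
2. We deduce representation-independent lower bounds of $n^{2-o(1)}$ and $n^2/\mathrm{polylog}(n)$ membership queries.
3. Given one-way functions, we turn any subquadratic learner into one that uses only random examples.
4. We show that the total length of the membership queries must be $n^{3-o(1)}$, which also has the optimal exponent.

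## 2 Related Work

**Active Automata Learning.** The algorithm of Angluin (1987) asks $O(n^2m)$ membership queries. The improved bound of Rivest and Schapire (1993) is also attained by TTT (Isberner et al., 2014) and $L^{\#}$ (Vaandrager et al., 2022). Membership queries are unnecessary if the teacher always returns the length-lexicographically smallest counterexample (Ibarra and Jiang, 1991; Birkendorf et al., 2000). We study the standard teacher, who may return any counterexample.

**Query Lower Bounds.** Angluin (1990) shows that polynomially many equivalence queries with polynomial-size DFAs do not suffice. Balcázar et al. (1994) trade equivalence queries for additional membership queries. Balcázar et al. (1997) and Kruger et al. (2023) bound the combined number of queries. Our bounds count membership queries alone.

**Cryptographic Hardness.** Pitt and Warmuth (1990) simulate logarithmic space by a DFA that reads repeated copies of its input. We use their encoding. Kearns and Valiant (1994) use it to show that DFAs are hard to learn from random examples. Angluin and Kharitonov (1995) use signatures to make membership queries useless for classes such as formulas and nondeterministic automata. Their conclusion fails for DFAs, and we locate the number of queries at which it starts to fail. The link between pseudorandom functions and hardness of learning goes back to Valiant (1984) and Goldreich et al. (1986).

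**Fingerprints and Exceptions.** Random fingerprints are a classical way to test equality with little memory (Freivalds, 1977; Ablayev and Karpinski, 1996). Closure under exception lists is studied by Board and Pitt (1992). Either device alone costs about $q$ states in our setting. We balance one against the other.

## 3 Preliminaries and Problem Statement

This section introduces the learning model, branching programs and our assumptions. All words are binary and all logarithms have base two.

### 3.1 Learning with Queries

**Definition 3.1 (Target).** For $\ell\le n$, an *$(n,\ell)$-target* is a set $L\subseteq\{0,1\}^\ell$ recognised by a DFA with at most $n$ states. We identify $L$ with its indicator function.

**Definition 3.2 (Learner).** A *learner* $A$ is a deterministic Turing machine that receives $n$ and $\ell$ and asks two kinds of queries about an $(n,\ell)$-target $L$.

- A *membership query* is a word $y$. The answer is $L(y)$.
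- An *equivalence query* is a Boolean circuit $C$ with $\ell$ inputs. The teacher accepts if $C$ computes $L$ on $\{0,1\}^\ell$. Otherwise, it returns some $y\in\{0,1\}^\ell$ with $C(y)\ne L(y)$.

The learner halts exactly when the teacher accepts. It has *running time* $T(n)\ge n$ if this happens within $T(n)$ steps for every target and every choice of counterexamples. We write $q_A(n,\ell)$ for its worst-case number of membership queries.

Lower bounds in this model apply to the usual one. A hypothesis that can be evaluated in polynomial time gives a polynomial-size circuit on words of length $\ell$. Every counterexample to the circuit is a counterexample to the hypothesis. A final output can be treated as one more equivalence query.

### 3.2 Branching Programs

A *branching program* on $\lambda$ variables is an acyclic graph with a start node. Every inner node is labelled by a variable and has one outgoing edge for each of its two values. Every sink is labelled by an output bit. The program has *size* $s$ if it has at most $s$ nodes, and we always take $s\ge3$.

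Polynomial-size branching programs capture non-uniform logarithmic space. Exact learning of branching programs uses the same two kinds of queries as above.

### 3.3 Pseudorandom Functions

**Definition 3.3 (Secure Family).** For each $\lambda$, let $F_\lambda$ be a distribution on functions $\{0,1\}^\lambda\to\{0,1\}$ that have branching programs of size $\lambda^a$, for a fixed integer $a\ge1$. The family is *$S$-secure* if, for all large $\lambda$, no oracle circuit of size $S(\lambda)$ distinguishes $F_\lambda$ from a uniformly random function with advantage at least $1/2$.

The family is *polynomially secure* if it is $\lambda^c$-secure for every $c$. It is *subexponentially secure* if it is $2^{\lambda^\gamma}$-secure for some $\gamma\in(0,1]$.

Naor and Reingold (2004) construct pseudorandom functions in $\mathrm{TC}^0$ from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers. Functions in $\mathrm{TC}^0\subseteq\mathrm{NC}^1$ have polynomial-size branching programs (Barrington, 1989). Thus, either assumption gives a polynomially secure family. All our cryptographic assumptions refer to non-uniform adversaries.

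### 3.4 Problem Statement

We ask whether a polynomial-time learner can satisfy

$$q_A(n,\ell)\le K\,n^{2-\varepsilon}\ell^{c}\qquad\text{for some constants }K,\varepsilon>0\text{ and }c\ge0. \tag{1}$$

We call such a learner *subquadratic*. It may ask any polynomial number of equivalence queries, and its query count may depend polynomially on the counterexample length.

## 4 Lower Bounds on Membership Queries

Given $\lambda$, $s$ and $n$, we set

$$\ell=\lambda s,\qquad Q=\frac{n^2}{8\lambda^2s^3}. \tag{2}$$

A *copy word* is a word $x^s$ consisting of $s$ copies of some $x\in\{0,1\}^\lambda$. We first construct the targets and then derive the consequences for learning. Full proofs are in Appendix A.

### 4.1 Rejecting Finitely Many Words

Recognising exactly the copy words takes at least $2^\lambda$ states. Rejecting a given list of other words is much cheaper.

**Lemma 4.1 (Small Consistent Targets).** *Let $f:\{0,1\}^\lambda\to\{0,1\}$ have a branching program of size $s$, and let $n\ge2\lambda s^2$. Let $W$ be a set of at most $Q$ words, none of which is a copy word. Then some $(n,\ell)$-target $L$ satisfies*

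$$L(x^s)=f(x)\quad\text{for all }x\in\{0,1\}^\lambda,\qquad L\cap W=\emptyset .$$

*Proof Idea.* The automaton runs the program while comparing the blocks through a fingerprint modulo $p$. Some fingerprint lets at most $|W|/p$ words of $W$ pass. We store these words as exceptions. Up to factors polynomial in $\lambda$ and $s$, the cost is $p+|W|/p$ states. See Appendix A.1.

**Example 1 (The Exponent is Optimal).** Let $f\equiv1$ and let $X\subseteq\{0,1\}^\lambda$ contain $n+1$ words. Let $W$ consist of the $n(n+1)$ words $x\,z^{s-1}$ with distinct $x,z\in X$. In any DFA with $n$ states, two distinct words $x,z\in X$ reach the same state. If this DFA accepts $z^s$, it also accepts $x\,z^{s-1}\in W$.

### 4.2 From Automata to Branching Programs

Algorithm 1 uses a DFA learner to learn a branching program $f$. It answers as if the target contained only copy words. It never constructs a target automaton.

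**Algorithm 1: Learning a branching program using $A$**

1. Start $A$ on input $(n,\lambda s)$.
2. If $A$ asks about a copy word $x^s$, query $f(x)$ and pass on the answer.
3. If $A$ asks about any other word, answer $0$.
4. If $A$ proposes $C$, propose the circuit $x\mapsto C(x^s)$. Stop if it is accepted. Otherwise, receive a counterexample $x$ and give $x^s$ to $A$.

**Theorem 4.2 (Reduction).** *Let $A$ have running time $T$. Suppose that $n\ge2\lambda s^2$ and $q_A(n,\lambda s)\le Q$. Then Algorithm 1 exactly learns every branching program of size $s$ on $\lambda$ variables within $T(n)$ steps of $A$.*

*In particular, if a subquadratic learner exists, branching programs are exactly learnable in polynomial time from membership and equivalence queries.*

*Proof Idea.* By Lemma 4.1, all answers are correct for some $n$-state target as long as $A$ has asked at most $Q$ membership queries. The guarantees of $A$ therefore apply to the simulation. See Appendix A.2.

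### 4.3 Hardness for Arbitrary Hypotheses

An exact learner predicts unseen values of its target, so it breaks pseudorandomness. This gives our main lower bound.

**Theorem 4.3 (Membership Queries).**

*(a) Suppose that a polynomially secure family exists. For every polynomial-time learner $A$, every $\varepsilon\in(0,1)$ and all large $n$, there is $\ell\le n^\varepsilon$ with*

$$q_A(n,\ell)>n^{2-\varepsilon}.$$

*In particular, no subquadratic learner exists.*

*(b) Suppose that a subexponentially secure family exists. There is a constant $b$, depending only on the family, such that every learner $A$ with running time $T$ satisfies, for all large $n$,*

$$\max_{\ell\le n}q_A(n,\ell)\ge\left\lfloor\frac{n^2}{(\log T(n))^b}\right\rfloor .$$

We prove this in Appendix A.3. For polynomial time, part (b) matches the bound of Rivest and Schapire up to a polylogarithmic factor. It also shows that saving a factor $n^\varepsilon$ requires time $2^{n^{\Omega(\varepsilon)}}$.

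**Remark 4.4 (An Assumption is Necessary).** If $\mathrm P=\mathrm{NP}$, the consistent DFAs that give a word a particular label can be counted within a factor of two in polynomial time (Stockmeyer, 1983). Predict the label with the larger estimate. Every counterexample then removes at least a fifth of the consistent DFAs. There are at most $n^{3n}$ DFAs for $n\ge2$, so $O(n\log n)$ equivalence queries suffice (compare Bshouty et al., 1996). The conclusion of Theorem 4.3(a) thus implies $\mathrm P\ne\mathrm{NP}$.

### 4.4 Removing Membership Queries Altogether

A class is *PAC learnable* if, under every input distribution, random labelled examples suffice to find a circuit of error at most $\eta$ with probability at least $2/3$. The time must be polynomial in the input length, the target size and $1/\eta$.

**Theorem 4.5 (Collapse).** *Suppose that one-way functions exist. If a subquadratic learner exists, then branching programs are PAC learnable without membership queries. In particular, so are DFAs on inputs of a given length.*

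*Proof Idea.* Theorem 4.2 provides a learner for branching programs. These can verify a signature when given a record of the verifier's computation. The argument of Angluin and Kharitonov (1995) then removes the queries. See Appendix A.4.

### 4.5 Total Query Length

In applications, the cost of a query grows with its length. When counterexamples have length at most $n$, the algorithm of Rivest and Schapire asks $O(n^2)$ membership queries of length $O(n)$. The resulting exponent three is optimal.

**Corollary 4.6 (Query Length).** *Suppose that a polynomially secure family exists, and let $\varepsilon>0$. No polynomial-time learner keeps the total length of its membership queries within $O(n^{3-\varepsilon})$.*

The proof is in Appendix A.5. Table 1 summarises the bounds on the number of queries.

**Table 1: Membership queries with circuit hypotheses and counterexamples of length at most $n$**

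| Time | Assumption | Membership queries | Source |
|---|---|---|---|
| Unbounded | None | $0$ suffice | Halving (Littlestone, 1988) |
| Polynomial | None | $O(n^2)$ suffice | Rivest and Schapire (1993) |
| Polynomial | Polynomial security | $n^{2-o(1)}$ needed | Theorem 4.3(a) |
| $T$ | Subexponential security | $\lfloor n^2/(\log T)^{O(1)}\rfloor$ needed | Theorem 4.3(b) |

## 5 Conclusion

Under standard assumptions, deterministic polynomial-time learning of DFAs over a fixed alphabet requires $n^{2-o(1)}$ membership queries. Neither richer hypotheses nor additional equivalence queries lower the exponent. Below this threshold, learning automata is at least as hard as learning non-uniform logarithmic space.

**Future Work.** Our target depends on the queries that the learner asks. The proof therefore does not cover bounded-error randomised learners facing a target fixed in advance. We also do not determine the dependence on a growing alphabet, or whether the polylogarithmic loss in Theorem 4.3(b) can be removed.

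## A Proofs

### A.1 Lemma 4.1

*Proof.* Let $p=\lfloor n/(2\ell s)\rfloor$. Since $n\ge2\lambda s^2=2\ell s$, we have $p\ge1$ and $p\ge n/(4\ell s)$.

**The fingerprint.** Split $y\in\{0,1\}^\ell$ into blocks $y^{(1)},\dots,y^{(s)}$ of length $\lambda$. For coefficients $\alpha_{r,i}\in\mathbb Z_p$, define

$$h(y)=\sum_{r=1}^{s-1}\sum_{i=1}^{\lambda}\alpha_{r,i}\bigl(y^{(r)}_i-y^{(s)}_i\bigr)\in\mathbb Z_p .$$

Every copy word has $h(y)=0$. If $y$ is not a copy word, one of the differences is $\pm1$. For independent uniform coefficients, $h(y)$ is then uniform in $\mathbb Z_p$. This does not require $p$ to be prime.

By averaging, we can fix coefficients for which

$$E=\{y\in W\cap\{0,1\}^\ell: h(y)=0\}$$

satisfies

$$|E|\le\frac Qp\le\frac{n^2}{8\ell^2s}\cdot\frac{4\ell s}{n}=\frac n{2\ell}. \tag{3}$$

Collecting terms, write $h(y)=\sum_{j=1}^\ell c_jy_j$.

**The automaton.** We define a DFA $M$ that tracks a triple $(j,v,z)$. Here $j$ is the number of letters read, $v$ is a node of the program and $z\in\mathbb Z_p$. It starts at $(0,v_0,0)$, where $v_0$ is the start node.

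Suppose that the next letter is $\beta$ and that it occupies position $i$ within its block. If $v$ is labelled by variable $i$, then $M$ replaces $v$ by its $\beta$-successor. Otherwise, $v$ stays unchanged. In both cases, $M$ adds $c_{j+1}\beta$ to $z$ and increments $j$.

On reading letter $\ell$, the automaton enters a single accepting state if the updated node is a $1$-sink and the updated sum is $0$. Otherwise, it enters an absorbing rejecting state. Any further letter also leads to that rejecting state. As $sp\ge3$, the number of states is at most

$$(\ell-1)sp+3\le\ell sp\le n/2 .$$

On input $x^s$, the node follows the computation of the program on $x$. It advances at least once per block until it reaches a sink. The computation has fewer than $s$ edges, so it finishes. Since $h(x^s)=0$, the automaton accepts $x^s$ exactly if $f(x)=1$.

Moreover, $M$ rejects every word of $W\setminus E$, because such a word has the wrong length or a nonzero fingerprint.

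**The exceptions.** If $E$ is empty, we are done. Otherwise, add a state $[u]$ for every proper prefix $u$ of a word in $E$. Make the state of the empty prefix initial. All new states are rejecting. On letter $\beta$, the state $[u]$ moves

- to $[u\beta]$, if $u\beta$ is a proper prefix of a word in $E$;
- to the absorbing rejecting state, if $u\beta\in E$;
- to the state that $M$ reaches on $u\beta$, otherwise.

The new DFA accepts exactly the words outside $E$ that $M$ accepts. It therefore rejects all of $W$. It agrees with $M$ on copy words, since $E$ contains none. By (3), we added at most $\ell|E|\le n/2$ states, so the total is at most $n$. ∎

### A.2 Theorem 4.2

*Proof.* Fix $f$ and a run of Algorithm 1. Call a finite initial part of the run *legal* if all answers given to $A$ in it are correct for a single $(n,\ell)$-target. A legal part is the beginning of an interaction in the sense of Definition 3.2, since it can be continued with correct answers for that target.

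We claim that every initial part with at most $Q$ answered membership queries is legal. Let $W$ contain the words answered in Step 3, and take $L$ from Lemma 4.1. The answers in Steps 2 and 3 are correct for $L$. Each counterexample from Step 4 satisfies

$$C(x^s)\ne f(x)=L(x^s),$$

so it is also valid for $L$. This proves the claim.

Write $q=q_A(n,\ell)\le Q$. Suppose that $A$ asks a $(q+1)$-st membership query. The part of the run before its answer is legal, so $A$ asks more than $q$ membership queries about some target. This contradicts the definition of $q$. Hence, every finite initial part is legal.

Suppose that Algorithm 1 has not stopped after $T(n)$ steps of $A$. Then every equivalence query in these steps was answered by a counterexample. This part is legal, which contradicts the running time of $A$. Thus, Algorithm 1 stops within $T(n)$ steps, and it stops only with a circuit that computes $f$.

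Finally, suppose that $A$ runs in polynomial time and satisfies (1). Choose

$$n=\max\left\{2\lambda s^2,\ \left\lceil\bigl(8K\lambda^2s^3(\lambda s)^c\bigr)^{1/\varepsilon}\right\rceil\right\}.$$

Then $q_A(n,\lambda s)\le Q$. Both $n$ and the cost of the simulation are polynomial in $\lambda$ and $s$. ∎

### A.3 Theorem 4.3

We first turn Algorithm 1 into a distinguisher.

**Lemma A.1.** *There is an absolute constant $c_0\ge3$ such that the following holds for every learner $A$ and all large $n$. Write $T=T(n)$, and suppose that*

$$n\ge2\lambda s^2,\qquad 2^\lambda\ge T^3,\qquad q_A(n,\lambda s)\le Q .$$

*Then some oracle circuit of size at most $T^{c_0}$ accepts every function with a branching program of size $s$, and accepts a uniformly random function with probability at most $1/4$.*

*Proof.* Let $\tau=\lceil\log T\rceil+2$. Given an oracle $g:\{0,1\}^\lambda\to\{0,1\}$, run Algorithm 1 for at most $T$ steps of $A$. Answer its membership queries using $g$.

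When Algorithm 1 proposes a circuit $H$, evaluate $g$ on the lexicographically first $\tau$ inputs not yet sent to the oracle. Accept if $H$ agrees with $g$ on all of them. Otherwise, return one of the disagreements as a counterexample. Reject if the simulation ends in any other way.

The test uses at most $T\tau\le T^3\le2^\lambda$ inputs, so enough unused inputs are available. As $\ell\le n\le T$, it takes time $T^{O(1)}$ with an absolute exponent. It can therefore be implemented by a circuit of the stated size.

If $g$ has a program of size $s$, all answers given to Algorithm 1 are correct. By Theorem 4.2, it proposes a circuit for $g$ within the time limit, unless the test has already accepted. In either case, the test accepts.

Now let $g$ be uniformly random. At each proposal, $H$ and the $\tau$ unused inputs are determined by earlier oracle answers. The values of $g$ on these inputs are independent uniform bits. Thus, each proposal causes acceptance with conditional probability $2^{-\tau}$. The total acceptance probability is at most $T2^{-\tau}\le1/4$. ∎

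*Proof of Theorem 4.3.* In both parts, we take $s=\lambda^a$, with $a$ from Definition 3.3.

(a) Let $\lambda=\lfloor n^{\varepsilon/(6a+4)}\rfloor$. For large $n$,

$$8\lambda^2s^3=8\lambda^{3a+2}\le8n^{\varepsilon/2}\le n^\varepsilon .$$

Consequently, $n\ge2\lambda s^2$, $\ell\le n^\varepsilon$ and $Q\ge n^{2-\varepsilon}$.

The quantity $T^{c_0}$ is bounded by a fixed polynomial in $\lambda$. In particular, $2^\lambda\ge T^3$ for large $n$. If $q_A(n,\ell)\le Q$, Lemma A.1 gives a distinguisher of polynomial size with advantage at least $3/4$. Security excludes this for all large $n$. Hence, $q_A(n,\ell)>Q\ge n^{2-\varepsilon}$.

To exclude (1) with constants $\varepsilon_0$ and $c$, apply this bound with $\varepsilon<\varepsilon_0/(1+c)$.

(b) Let

$$\lambda=\left\lceil(c_0\log T)^{1/\gamma}\right\rceil,\qquad b=\frac{4a+2}{\gamma}+1 .$$

Then $2^\lambda\ge2^{\lambda^\gamma}\ge T^{c_0}\ge T^3$. Since $T\ge n$, the parameter $\lambda$ tends to infinity with $n$. For large $n$, we also have $8\lambda^2s^4\le(\log T)^b$.

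If $n<2\lambda s^2$, then $n^2<(\log T)^b$ and the claimed bound is zero. Otherwise, Lemma A.1 and security give

$$q_A(n,\lambda s)>Q\ge\frac{n^2}{(\log T)^b}.\qquad ∎$$

### A.4 Theorem 4.5

*Proof.* One-way functions give a signature scheme with the following guarantee (Rompel, 1990). A polynomial-size adversary with the verification key and a signing oracle has negligible probability of producing a valid signature for a message it has not submitted. Signing can be made deterministic and stateless (Goldreich, 2004).

Let $f$ have a program of size $s$ on $\lambda$ variables. Choose the security parameter

$$\kappa=\max\{\kappa_0,\lambda,s,\lceil1/\eta\rceil\},$$

where $\kappa_0$ is a constant fixed below. Generate a key pair. Let $V$ be the verification circuit with the verification key built in.

Call $(x,\sigma,w)$ *valid* if $w$ lists the gate values of $V(x,\sigma)$ and the output gate has value $1$. A branching program can check validity gate by gate, with a constant number of nodes per gate. Hence,

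$$f'(x,\sigma,w)=f(x)\wedge[(x,\sigma,w)\text{ is valid}]$$

has a program of size polynomial in $\kappa$. Let $e(x)$ be the valid triple obtained by signing $x$. Then $f'(e(x))=f(x)$.

By Theorem 4.2, there is an exact learner for $f'$ with a time bound $R$ polynomial in $\kappa$. We run it and answer its queries as follows.

- For a proposed circuit $H$, draw $N=\lceil\ln(10R)/\eta\rceil$ fresh examples $(x,f(x))$. If one has $H(e(x))\ne f(x)$, return $e(x)$. Otherwise, output $x\mapsto H(e(x))$.
- For a membership query on an invalid triple, answer $0$.
- For a valid triple whose first component has already been drawn, answer with the known label.
- For any other valid triple, abort.

An abort exhibits a signature for a message that was never signed. Fix the sequence of at most $RN$ labelled examples in advance. Up to an abort, the simulation is then a circuit of size polynomial in $\kappa$ that uses only the verification key and a signing oracle.

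For each $\kappa$, choose the parameters and examples that maximise the abort probability. This gives a single non-uniform forger. Its success probability is negligible, so we can choose $\kappa_0$ such that the abort probability is always at most $1/10$.

Without an abort, all answers are correct for $f'$. We then produce an output at the latest when the exact learner proposes a circuit for $f'$. A hypothesis with error above $\eta$ passes its test with probability at most $(1-\eta)^N\le1/(10R)$. There are at most $R$ tests. Thus, with probability at least $4/5$, we output a circuit of error at most $\eta$.

Finally, a DFA with $n$ states on inputs of length $\lambda$ is computed by a branching program of size $O(n\lambda)$. ∎

### A.5 Corollary 4.6

*Proof.* Suppose that a polynomial-time learner $A$ has total membership query length $O(n^{3-\varepsilon})$. We construct a subquadratic learner $A'$.

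Let $L$ be an $(n,\ell)$-target. Adding a chain of $n$ states and a rejecting state shows that $0^nL$ is a $(2n+1,n+\ell)$-target. The learner $A'$ runs $A$ on this target.

It answers a membership query $0^ny$ by querying $y$, and answers all other membership queries with $0$. When $A$ proposes $C$, it proposes $y\mapsto C(0^ny)$. It passes a counterexample $y$ back as $0^ny$.

All these answers are correct for $0^nL$. Therefore, $A'$ is accepted at the latest when $A$ proposes a correct circuit, and it runs in polynomial time. Each membership query of $A'$ comes from a query of $A$ of length at least $n$. Hence, $A'$ asks at most

$$\frac{O\bigl((2n+1)^{3-\varepsilon}\bigr)}{n}=O(n^{2-\varepsilon})$$

membership queries, contradicting Theorem 4.3(a). ∎
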